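# Streaming Multi-armed Bandits Against the $k$-th Best Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose $n$ arms arrive in a single pass, with room to store only $m$ of them. Regret against the best arm is known to grow as $\sqrt T$ when $m=n$ and as $T^{2/3}$ whenever $2\le m<n$. We ask what becomes of this dichotomy when the benchmark is the $k$-th best arm.

For a *fixed rank* $k\le n-m$, it becomes a staircase. The minimax regret grows as $T^{2^q/(2^{q+1}-1)}$, where $q=\lceil k/(n-m-k+1)\rceil$. This is the rate that $q$ passes achieve against the best arm. For $m\ge n/2$ we also determine the dependence on $n$ and $m$, up to factors depending only on $k$.

For a *fixed quantile*, $k=\lceil\rho n\rceil$, two stored arms achieve the rate with $q=\lfloor 1/(1-\rho)\rfloor$, uniformly in $n$. No constant arm-memory does better on long streams. In particular, competing with the median arm costs $\Theta(T^{4/7})$. Finally, we characterize the exponents that one algorithm can achieve against all ranks at once.

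## 1 Introduction

In the stochastic Multi-armed Bandit (MAB) problem, a decision-maker pulls one of $n$ arms in each of $T$ time steps and receives a reward from that arm's unknown distribution. When every arm is always available, the minimax regret is $\Theta(\sqrt{nT})$ (Audibert and Bubeck, 2009). In the streaming version, the arms arrive one at a time and only stored arms can be pulled. At most $m$ arms can be stored, and in a single pass a discarded arm is lost for good.

Maiti, Patil and Khan (2020) showed that even $m=n-1$ forces regret of order $T^{2/3}$. Their proof rests on a dilemma. An algorithm cannot linger on the early arms, because the last arm may be far better. If it hurries, it may discard an early arm that is slightly better than all the others. Wang (2023) obtained the tight bound $\Theta(n^{1/3}T^{2/3})$ for small memory. He, Ye and Zhang (2024) obtained $\tilde\Theta((n-m)n^{-2/3}T^{2/3})$ for all $2\le m<n$ and large $T$. Thus additional memory improves the coefficient but leaves the exponent unchanged.

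Additional passes do change the exponent. With $q$ passes it is
$$\alpha_q=\frac{2^q}{2^{q+1}-1},\qquad \alpha_1=\tfrac23,\quad\alpha_2=\tfrac47,\quad\alpha_3=\tfrac8{15},\ \dots$$
(Agarwal, Khanna and Patil, 2022; He et al., 2024). The same exponents govern batched bandits (Perchet et al., 2016; Gao et al., 2019) and bandits with a switching budget (Simchi-Levi and Xu, 2019).

Each side of the dilemma involves just one exceptional arm. It is therefore natural to ask whether the barrier survives when the decision-maker is content to match the second-best arm, or the $k$-th best, or the median. Such benchmarks are familiar. Roy Chaudhuri and Kalyanakrishnan (2018, 2020) introduced quantile regret and gave bounded-memory algorithms for it when fresh arms can be drawn independently from a reservoir. Zhu and Nowak (2020) studied multiple best arms without a memory constraint. To our knowledge, the question has not been considered for a finite single-pass stream.

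### 1.1 Our Contribution

Let $d=n-m$ be the number of arms that must be discarded.

**Fixed rank:** If $k>d$, the first $m$ arms include one of the top $k$, so $O(\sqrt{mT})$ regret is immediate. For $k\le d$, Theorem 1 shows that the exponent is exactly $\alpha_q$ with $q=\lceil k/(d-k+1)\rceil$. The $T^{2/3}$ barrier therefore survives if and only if $d\ge 2k-1$. For example, when $k=5$:

| $n-m$ | $\le4$ | $5$ | $6$ | $7,8$ | $\ge9$ |
|---|---|---|---|---|---|
| exponent of $T$ | $1/2$ | $32/63$ | $8/15$ | $4/7$ | $2/3$ |

For fixed $k$ and $m\ge n/2$, our bounds match in $n$, $m$ and $T\ge n$, with no logarithmic gap. For instance, the regret against the second-best arm with memory $n-2$ is $\Theta(\sqrt{nT}+n^{-10/7}T^{4/7})$. The case $k=1$ agrees with the single-pass bound of He et al. (2024).

The reason for the staircase is as follows. Put $j=d-k+1$. Until $j$ arms have been discarded, all the top $k$ arms may be unseen, so the algorithm must hurry. After that, the memory can lack a top-$k$ arm only if one was discarded by mistake. Such a mistake is small, so the algorithm can afford to slow down. After $j$ more discards, the memory can lack a top-$k$ arm only if one was discarded at the slower pace, and the algorithm can slow down again. Each group of $j$ discards acts like a pass.

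**Fixed quantile:** The staircase does not need nearly full memory. Theorem 6 gives regret $\Theta(T^{\alpha_q})$, with $q=\lfloor1/(1-\rho)\rfloor$, against the $\lceil\rho n\rceil$-th best arm in a long stream with constant arm-memory. The constants do not depend on $n$.

**All ranks at once:** Theorem 9 describes the simultaneously achievable exponents by a system of linear inequalities. In particular, an exponent below $2/3$ for any rank $k\le d$ forces an exponent above $2/3$ for rank one.

We use several existing ideas. The lower bound extends the instances of Maiti et al. (2020) and combines them with the time-grid argument of Gao et al. (2019) and Simchi-Levi and Xu (2019). Selecting random candidates for discarding, and tracking the expected gap of the best stored arm, follow He et al. (2024). The king-and-challenger framework is that of Assadi and Wang (2020). Our sampling of arms at several scales is in the spirit of Katz-Samuels and Jamieson (2020).

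### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\log$ is the binary logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts, as in $C_k$, list the parameters on which a constant may depend.

## 2 Model and Problem Definition

Arms $1,\dots,n$ arrive in this order. Pulls of arm $i$ give independent rewards from a fixed distribution on $[0,1]$ with mean $\mu_i$. Between pulls, an algorithm may discard stored arms and request further arrivals. Each arriving arm is stored or discarded at once. Only stored arms can be pulled, at most $m\ge2$ arms are stored at any time, and discarded arms never return.

Algorithms know $n,m,k,T$ and may be randomized. Only stored arms count towards the memory. Our lower bounds allow the entire history to be remembered, whereas our algorithms keep no reward statistics of discarded arms.

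**Definition 1 (Rank-$k$ regret).** Let $\mu_{(k)}$ be the $k$-th largest mean, counted with multiplicity. The *deficit* of arm $i$ is $(\mu_{(k)}-\mu_i)^+$. An arm is *good* if its deficit is zero and *bad* otherwise. If arm $i_t$ is pulled at time $t$, the rank-$k$ regret is
$$R_k(T)=\sum_{t=1}^T(\mu_{(k)}-\mu_{i_t})^+ .$$
We write $R_k^*(n,m,T)$ for the infimum over algorithms of the supremum over instances of $\mathbb E[R_k(T)]$.

All our lower-bound instances have exactly $k$ optimal arms. Our bounds on $R_k^*$ therefore also hold for the signed regret $\sum_t(\mu_{(k)}-\mu_{i_t})$. They hold as well for ordinary regret under the promise that at least $k$ arms are optimal.

Throughout, $d=n-m$ and $j=d-k+1$. Note that $m+j=n-k+1$.

## 3 Regret Against a Fixed Rank

**Theorem 1.** *Let $2\le m<n\le T$ and $1\le k\le d$. Put*
$$q=\Big\lceil\frac kj\Big\rceil,\qquad \kappa=\sum_{i=0}^{q-1}\frac{k-ij}{2^i},\qquad \Phi=\sqrt{nT}+d^{\,1-\alpha_q}\Big(T\,(d/n)^{\kappa}\Big)^{\alpha_q}.$$
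*Then*
$$c_k\,\Phi\ \le\ R_k^*(n,m,T)\ \le\ C_k\,(n/m)^k\,\Phi .$$
*In particular, $R_k^*(n,m,T)=\Theta(T^{\alpha_q})$ for fixed $n,m,k$.*

We prove the lower bound in Section 3.1 and the upper bound in Section 3.2. Both use the following sequence. Let $p=d/n$ and $x=(Tp^\kappa/d)^{\alpha_q}$, so that $\Phi=\sqrt{nT}+dx$. Define
$$z_v=x\quad(1\le v\le j),\qquad z_v=\frac{x\sqrt{z_{v-j}}}{p^{\,v-j}}\quad(j<v\le d+1).\tag{1}$$
For $\ell\in[q+1]$ put $w_\ell=k-(q-\ell)j$. Then $1\le w_1\le j$, $w_q=k$ and $w_{q+1}=d+1$. Unrolling (1) along these indices gives
$$z_{d+1}=x^{2-2^{-q}}p^{-\kappa}=T/d.\tag{2}$$

### 3.1 Lower Bound

Fix an algorithm, and let $R$ be the supremum of its expected regret over Bernoulli instances with exactly $k$ optimal arms. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the reference instance in which every arm is Bernoulli$(1/2)$.

For $u\in[d]$, let $\tau_u$ be the number of pulls made before arm $m+u$ arrives, with $\tau_u=T$ if it never arrives. Put $\tau_{d+1}=T$. For $1\le w\le u$ define
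$$\varphi(u,w)=\binom uw\Big/\binom{m+u}{w},\qquad \psi(u,w)=\frac{w\min\{w,m\}}{u}.$$
The first lemma says that the algorithm must start quickly and can slow down only gradually.

**Lemma 2.** *(a) $\mathbb E_0[\tau_j]\le2R$.*

*(b) Let $j<v\le d+1$, $w=v-j$ and $w\le u<v$. Let $t,t'$ be reals with $0<2t\le t'\le T$, and put $\pi=\mathbb P_0(\tau_u\le t,\ \tau_v\ge t')$. Then*
$$R\ \ge\ \frac{\pi^{3/2}}{32}\,\varphi(u,w)\,t'\,\min\Big\{1,\frac1{\sqrt{\psi(u,w)\,t}}\Big\}.$$

*Proof.* (a) Give the last $k$ arms mean $1$ and the others mean $1/2$. The first optimal arm is arm $m+j$. Until it arrives, the execution has the same law as under $\mathbb P_0$, and every pull costs $1/2$.

(b) Assume $\pi>0$, abbreviate $\varphi=\varphi(u,w)$ and $\psi=\psi(u,w)$, and set
$$\epsilon=\tfrac12\sqrt\pi\,\min\{1,(\psi t)^{-1/2}\}.$$
For each $S\subseteq[m+u]$ of size $w$, define an instance $\mathcal I_S$ with law $\mathbb P_S$. The arms in $S$ and the arms of index at least $m+v$ have mean $(1+\epsilon)/2$. All other arms have mean $1/2$. This instance has $w+(d+1-v)=k$ optimal arms.

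Let $A=\{\tau_u\le t,\ \tau_v\ge t'\}$. On $A$, at least $u$ of the first $m+u$ arms have been discarded before pull $\tau_u+1$. Let $U$ consist of the $u$ such arms with the smallest indices. On $A\cap\{S\subseteq U\}$, pulls $\lfloor t\rfloor+1,\dots,\lceil t'\rceil$ are all suboptimal in $\mathcal I_S$. Hence
$$R\ge\frac{\epsilon t'}4\,\mathbb P_S(A,\ S\subseteq U).\tag{3}$$

Encode the rewards as $\pm1$. For a set $B$ of arms, let $N_B$ be the number of pulls of arms in $B$ among the first $\lfloor t\rfloor$ pulls. Let $Z_B$ be the sum of their encoded rewards.

The event in (3) is determined by the algorithm's random seed and the first $\lceil t'\rceil$ rewards. On this event, the only such rewards whose laws differ under $\mathbb P_S$ and $\mathbb P_0$ are those counted in $Z_S$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the likelihood ratio on this event is at least $\exp(\epsilon Z_S-\epsilon^2N_S)$.

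A fraction $\varphi$ of the sets $S$ lie inside $U$, and each arm of $U$ belongs to a fraction $w/u$ of those sets. We apply Jensen's inequality first over $S\subseteq U$, and then conditionally on $A$:
$$\begin{aligned}
\operatorname{avg}_S\mathbb P_S(A,\ S\subseteq U)
&\ge\varphi\,\mathbb E_0\Big[\mathbf 1_A\exp\Big(\frac wu(\epsilon Z_U-\epsilon^2t)\Big)\Big]\\
&\ge\varphi\pi\exp\Big(-\frac wu\,\epsilon\,\mathbb E_0\big[|Z_U|\bigm|A\big]-\frac wu\,\epsilon^2t\Big).
\end{aligned}\tag{4}$$

It remains to bound $Z_U$, whose index set is chosen adaptively. For a fixed set $B$, orthogonality of martingale increments gives $\mathbb E_0[Z_B^2]=\mathbb E_0[N_B]\le t$. In particular, $Q=\sum_{i\le m+u}Z_{\{i\}}^2$ satisfies $\mathbb E_0[Q]\le t$. Applying Cauchy–Schwarz to $U$ and to its complement in $[m+u]$ gives
$$|Z_U|\le\sqrt{uQ}\qquad\text{and}\qquad|Z_U|\le|Z_{[m+u]}|+\sqrt{mQ}.$$
Thus $\mathbb E_0[Z_U^2\mathbf 1_A]\le4\min\{u,m\}\,t$. Since $(w/u)^2\min\{u,m\}\le\psi$ and $w/u\le\psi$,
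$$\frac wu\,\epsilon\,\mathbb E_0\big[|Z_U|\bigm|A\big]\le2\epsilon\sqrt{\psi t/\pi}\le1,\qquad\frac wu\,\epsilon^2t\le\frac14 .$$
The last expression in (4) is therefore at least $e^{-5/4}\varphi\pi\ge\varphi\pi/4$. Averaging (3) over $S$ proves the lemma. ∎

**Lemma 3.** *Let $r\ge1$, and let $1\le u_1<\dots<u_{r+1}=d+1$ be integers with $u_1\le j$ and $1\le u_{\ell+1}-j\le u_\ell$ for all $\ell\in[r]$. Let $t_1,\dots,t_{r+1}$ be positive reals with $t_{\ell+1}\ge2t_\ell$ and $t_{r+1}=T$. Write $\varphi_\ell,\psi_\ell$ for the values of $\varphi,\psi$ at $(u_\ell,u_{\ell+1}-j)$. Then*
$$R\ge\frac1{32(r+1)^{3/2}}\min\Big\{t_1,\ \min_{\ell\in[r]}\varphi_\ell\,t_{\ell+1}\min\{1,(\psi_\ell t_\ell)^{-1/2}\}\Big\}.$$

*Proof.* Consider the smallest $\ell\in\{0,\dots,r\}$ with $\tau_{u_{\ell+1}}\ge t_{\ell+1}$. It exists because $\tau_{d+1}=T$. Under $\mathbb P_0$, some value of $\ell$ has probability at least $1/(r+1)$. If this value is $0$, apply Lemma 2(a), using $\tau_j\ge\tau_{u_1}$. Otherwise apply Lemma 2(b) with $(u,v,t,t')=(u_\ell,u_{\ell+1},t_\ell,t_{\ell+1})$. ∎

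*Proof of the lower bound in Theorem 1.* The term $\sqrt{nT}$ follows from the classical argument. Give a uniformly random set of $k$ arms mean $(1+\epsilon)/2$ and the others mean $1/2$, where $\epsilon=\sqrt{n/(kT)}/(k+1)\le1/2$. Under $\mathbb P_0$ this set receives $kT/n$ pulls on average. Each such pull contributes at most $\epsilon^2$ to the KL-divergence. Pinsker's and Jensen's inequalities, together with $1-k/n\ge1/(k+1)$, give
$$R\ge\frac{\epsilon T}2\Big(1-\frac kn-\epsilon\sqrt{\frac{kT}{2n}}\Big)\ge c_k\sqrt{nT}.$$

If $x<2^{2^q}$, then $dx\le C_k\sqrt{nT}$ because $q\le k$, and we are done. Otherwise we apply Lemma 3 with $r=q$ and $t_\ell=d\,z_{w_\ell}$. By (2), $t_{q+1}=T$. Induction on (1) gives $t_{\ell+1}/t_\ell\ge x^{2^{-\ell}}\ge2$. We choose the indices as follows.

- If $q=1$, then $j\ge k$ and $j>d/2$. Take $u_1=j$ and $u_2=d+1$.
- If $q\ge2$, then $d<2k$. Take $u_\ell=w_\ell$ for all $\ell\in[q+1]$.

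In both cases the hypotheses of Lemma 3 hold, and for $\ell\in[q]$ we have $u_{\ell+1}-j=w_\ell\le k$ and $u_\ell\ge d/(2k)$. Consequently
$$\varphi_\ell\ge\Big(\frac{u_\ell}{w_\ell\, n}\Big)^{w_\ell}\ge c_k\,p^{w_\ell},\qquad\psi_\ell t_\ell\le2k^3z_{w_\ell}.$$
Now $t_1=dx$. Since $z_{w_\ell}\ge1$, every other term of the minimum is at least $c_k\,p^{w_\ell}d\,z_{w_{\ell+1}}/\sqrt{z_{w_\ell}}=c_k\,dx$. Hence $R\ge c_k\,dx$. ∎

### 3.2 Upper Bound

We use the MOSS algorithm (Audibert and Bubeck, 2009). On $m$ arms with rewards in $[0,1]$, its expected regret over $s$ pulls is at most $C\sqrt{ms}$.

Each discard is decided by a race between two random stored arms. A reference arm, supplied by MOSS, ends the race early when a candidate is poor.

> **Algorithm 1.** Input: integers $1\le s_1\le\dots\le s_d\le s_{d+1}=T$.
>
> Store the first $m$ arms. In each *step* $v=1,\dots,d$, put $s=s_v$ and do the following.
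>
> 1. Run MOSS afresh on the stored arms for $s$ pulls. Let $a_0$ be the arm used in a uniformly random one of these pulls.
> 2. Choose two distinct stored arms $a_1,a_2$ uniformly at random. One of them may equal $a_0$.
> 3. In each round, pull every distinct arm among $a_0,a_1,a_2$ once, and update its total reward in this race. Stop as soon as $a_1$ or $a_2$ trails another contestant by at least $\sqrt s$, or after $s$ rounds.
> 4. Discard whichever of $a_1,a_2$ has the smaller total, breaking ties arbitrarily. Store the next arm of the stream.
>
> In step $d+1$, run MOSS on the stored arms with horizon $T$.

The algorithm halts once it has made $T$ pulls. In the analysis we let it run to completion, which can only increase $R_k$. Let $V_v$ be the largest stored mean at the start of step $v$. For $v\le d$, let $V_v'$ be the largest stored mean just after the discard in that step.

**Lemma 4.** *Step $v\le d$ makes at most $4s_v$ pulls. Conditionally on the history before it:*

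*(a) any given arm is discarded with probability at most $2/m$;*

*(b) $\mathbb E[V_v-V_v']\le2/(m\sqrt{s_v})$;*

*(c) the expected sum of $V_v-\mu_{i_t}$ over the pulls of the step is at most $C\sqrt{ms_v}$.*

*Proof.* The number of pulls and part (a) are immediate. Write $s=s_v$.

For (b), the largest mean decreases only if a unique best stored arm is discarded. Let $\Delta$ be its gap to the second-best stored arm. It is one of $a_1,a_2$ with probability $2/m$. If it is then discarded, either it trailed another contestant by $\sqrt s$ at some time, or it failed to lead the other candidate after $s$ rounds. By Lemma 11(b,c) in the appendix, the expected decrease given that it is a candidate is at most
$$\Delta\big(2e^{-2\Delta\sqrt s}+e^{-s\Delta^2/2}\big)\le\frac{e^{-1}+e^{-1/2}}{\sqrt s}<\frac1{\sqrt s}.$$

For (c), line 1 costs at most $C\sqrt{ms}$ and ensures $\mathbb E[V_v-\mu_{a_0}]\le C\sqrt{m/s}$. Condition on the contestants, and let $N$ be the number of rounds. At the end, $a_0$ leads either candidate by at most $\sqrt s+1$. Lemma 11(a) gives $(\mu_{a_0}-\mu_{a_i})\,\mathbb E[N]\le\sqrt s+1$ for $i=1,2$. So the expected cost of the race is at most $3s(V_v-\mu_{a_0})+2(\sqrt s+1)$. Taking expectations over $a_0$ proves (c). ∎

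The next lemma produces the staircase. It shows that the quality of the memory at step $v$ is governed by the accuracy of step $v-j$, however hasty the steps before that one were.

**Lemma 5.** *Let $j<v\le d+1$, $w=v-j$ and $D_v=(\mu_{(k)}-V_v)^+$. Then*
$$\mathbb E[D_v]\le2^k\,(2d/m)^w/\sqrt{s_w}.$$

*Proof.* Fix a set $K$ of $k$ arms with the largest means. At the start of step $v$, exactly $m+v-1$ arms have arrived. At least $m+v-1-(n-k)=w$ of them belong to $K$.

Suppose $D_v>0$. Then all these arms have been discarded, at distinct steps. Let $u$ be the last of these steps. We have $u\ge w$ and $V_u\ge\mu_{(k)}$, and at least $w-1$ arms of $K$ were discarded before step $u$. Storing a new arm cannot decrease the largest stored mean, so $D_v\le\sum_{i=u}^{v-1}(V_i-V_i')$.

Let $F_i$ be the event that at least $w-1$ arms of $K$ are discarded before step $i$. We have shown that, in every execution,
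$$D_v\le\sum_{i=w}^{d}(V_i-V_i')\,\mathbf 1_{F_i}.$$
Taking a union bound over the $w-1$ arms and the steps at which they are discarded, Lemma 4(a) gives $\mathbb P(F_i)\le\binom k{w-1}(2d/m)^{w-1}$. The event $F_i$ is determined before step $i$, and $s_i\ge s_w$ for $i\ge w$. Lemma 4(b) now gives the claim. ∎

*Proof of the upper bound in Theorem 1.* Charge $1$ for each pull in the first $j$ steps. In each of the remaining $k$ steps $v$, a pull of arm $i$ costs at most $D_v+(V_v-\mu_i)$. Lemmas 4 and 5, and the guarantee of MOSS for step $d+1$, give
$$\mathbb E[R_k(T)]\le4js_j+4\Big(\frac{4n}m\Big)^k\sum_{v=j+1}^{d+1}\frac{p^{\,v-j}s_v}{\sqrt{s_{v-j}}}+Ck\sqrt{mT}.\tag{5}$$

If $x<1$, replace $x$ by $1$ in (1). This increases $dx$ by at most $d\le\sqrt{nT}$ and preserves $z_{d+1}\ge T/d$. With $x\ge1$, induction shows that $(z_v)$ is non-decreasing and at least $1$. Take $s_v=\min\{T,\lceil z_v\rceil\}$ for $v\le d$.

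The first term of (5) is at most $8dx$. Consider a term of the sum. If $s_{v-j}=T$, the term is at most $\sqrt T$. Otherwise $s_{v-j}\ge z_{v-j}$. Since $s_v\le2dz_v$ for every $v\le d+1$, equation (1) bounds the term by $2dx$. Hence the right side of (5) is at most $C_k(n/m)^k\Phi$. ∎

## 4 Quantile Regret with Constant Arm-Memory

The constants in Theorem 1 deteriorate as $k$ grows. We now let $k$ be proportional to $n$ and remove all dependence on $n$.

**Theorem 6.** *Fix $\rho\in(0,1)$ and $m\ge2$. Let $k=\lceil\rho n\rceil$ and $q=\lfloor1/(1-\rho)\rfloor$.*

*(a) For all $n$ and $T$, an algorithm that stores two arms achieves $\mathbb E[R_k(T)]\le C_\rho T^{\alpha_q}$.*

*(b) For all $n\ge n_0(\rho,m)$ and $T\ge T_0(\rho)$, we have $R_k^*(n,m,T)\ge c_{\rho,m}T^{\alpha_q}$.*

For part (a) we may assume $k<n$, since otherwise the regret is zero. Put $L=\lfloor n/q\rfloor$. As $n-k\le(1-\rho)n\le n/q$, we have $1\le n-k\le L$. Split the first $qL$ arms into $q$ consecutive blocks of size $L$, and ignore the remaining arms.

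Let block $\ell$ contain $g_\ell$ good arms and $b_\ell=L-g_\ell$ bad arms. There are at most $L$ bad arms in all, so
$$\sum_{\ell'\ne\ell}b_{\ell'}\le g_\ell\qquad\text{for every }\ell.\tag{6}$$
Good arms may be too rare in one block to be found by subsampling. Inequality (6) says that bad arms are then just as rare in all other blocks. The algorithm is designed so that these two effects cancel.

Set $h_\ell=T^{\alpha_q(1-2^{-\ell})}$. Then
$$h_1^2=T/h_q=T^{\alpha_q},\qquad h_\ell^2/h_{\ell-1}=T^{\alpha_q}\quad(2\le\ell\le q).\tag{7}$$
Within block $\ell$, write $h=h_\ell$. For integers $1\le i\le\min\{h,L\}$ define
$$\gamma_i=i/h,\qquad\lambda_i=16\ln(i+1),\qquad s_i=\lceil\lambda_i/\gamma_i^2\rceil,\qquad H_i=s_i\gamma_i .$$
These parameters satisfy
$$H_i\gamma_i\ge\lambda_i\ge1,\qquad\sum_is_i\le Ch^2,\qquad\sum_i(H_i+1)\le Ch(1+\ln h)^2.\tag{8}$$

> **Algorithm 2.** Independently in each block, assign the *priorities* $1,\dots,L$ to its positions by a uniformly random permutation. Discard any arm of block $\ell$ whose priority exceeds $h_\ell$. Every other arm is a *challenger*. Between challengers, store a single arm, the *king*.
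>
> 1. In block $1$, pull a challenger of priority $i$ exactly $s_i$ times. Its *score* is its empirical mean minus $\gamma_i$. The king is the challenger with the highest score so far.
> 2. In blocks $\ell\ge2$, race a challenger of priority $i$ against the king, pulling both once per round. Let $W$ be the challenger's total minus the king's total in this race. Stop when $|W|\ge H_i$, or after $s_i$ rounds. The challenger becomes king if and only if $W\ge H_i$.
> 3. After block $q$, pull the king $T$ times.

As before, the algorithm halts at the horizon, and we analyze the complete run. Let $D_\ell$ now denote the deficit of the king at the end of block $\ell$. When $g_\ell\ge1$, let $I_\ell$ be the smallest priority of a good arm in block $\ell$. Then
$$\mathbb E[I_\ell]=\frac{L+1}{g_\ell+1}\le\frac L{g_\ell}.\tag{9}$$

**Lemma 7.** *$g_1\,\mathbb E[D_1]\le CL/h_1$ and $\mathbb P(D_1>0)\le Cb_1/L$.*

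*Proof.* Condition on the priorities. Let $\nu_i$ and $\xi_i$ be the mean and the score of the challenger of priority $i$.

For the first bound, assume $g_1\ge1$ and write $I=I_1$. If $I>h_1$, then $D_1\le1\le I/h_1$. Otherwise the king's score is at least $\xi_I$, so
$$D_1\le(\nu_I-\xi_I)^++\sum_i(\xi_i-\nu_i)^+ .$$
The first term has expectation at most $\gamma_I+1/\sqrt{s_I}\le2\gamma_I$. By Hoeffding's inequality,
$$\mathbb E[(\xi_i-\nu_i)^+]\le\int_0^\infty e^{-2s_i(\gamma_i+y)^2}dy\le\frac{e^{-2\lambda_i}}{4H_i}\le\gamma_ie^{-2\lambda_i}.$$
These terms sum to at most $1/h_1$. So the conditional expectation of $D_1$ is at most $3I/h_1$, and (9) gives the first bound.

For the second bound, suppose that the arm of priority $1$ is good and the arm of priority $i\ge2$ is bad. Since $\gamma_i-\gamma_1\ge\gamma_i/2$, the event $\xi_i\ge\xi_1$ requires the bad arm to be overestimated, or the good arm to be underestimated, by at least $\gamma_i/4$. Both $s_i\gamma_i^2$ and $s_1\gamma_i^2$ are at least $\lambda_i$. So this event has probability at most $2e^{-\lambda_i/8}=2(i+1)^{-2}$. Each priority belongs to a bad arm with probability $b_1/L$. Therefore
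$$\mathbb P(D_1>0)\le\frac{b_1}L\Big(1+2\sum_{i\ge2}(i+1)^{-2}\Big).\qquad∎$$

**Lemma 8.** *Let $\ell\ge2$, and let $\Lambda_\ell$ be the sum of all decreases in the king's mean during block $\ell$. Conditionally on the history before this block:*

*(a) $\mathbb E[\Lambda_\ell]\le1/h_\ell$, even when the block's priorities are also given;*

*(b) a bad challenger replaces a good king with probability at most $b_\ell/L$;*

*(c) $g_\ell\,\mathbb E[D_\ell]\le4L/h_\ell$;*

*(d) the expected regret within the block is at most $Ch_\ell(1+\ln h_\ell)^2+Ch_\ell^2\,(b_\ell/L)\,D_{\ell-1}$.*

*Proof.* Consider the race of priority $i$, and let $\Delta\ge0$ be the absolute difference of the two means.

Suppose first that the challenger is no better than the king. By Lemma 11(d) and (8), it wins with probability at most
$$e^{-\Delta H_i-\lambda_i/2}=(i+1)^{-8}e^{-\Delta H_i}.$$
The expected decrease of the king's mean is thus at most $(i+1)^{-8}/H_i\le(i+1)^{-8}\gamma_i$. Summing over $i$ gives (a). Each priority belongs to a bad arm with probability $b_\ell/L$, so the same bound on the winning probability gives (b).

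Suppose next that the challenger is better. We claim that
$$\Delta\cdot\mathbb P(\text{the king stays})\le3\gamma_i.\tag{10}$$
This is clear for $\Delta\le2\gamma_i$. For larger $\Delta$, Lemma 11(b,c) bounds the probability by $e^{-2\Delta H_i}+e^{-s_i\Delta^2/8}\le2e^{-\Delta H_i/4}$. The product is then at most $8/(eH_i)\le3\gamma_i$.

For (c), assume $g_\ell\ge1$ and condition on the priorities. If $I_\ell\le h_\ell$, then (10) bounds the king's expected deficit just after the race of priority $I_\ell$ by $3I_\ell/h_\ell$. The deficit subsequently grows by at most $\Lambda_\ell$. If $I_\ell>h_\ell$, then $D_\ell\le1\le I_\ell/h_\ell$. In both cases the conditional expectation of $D_\ell$ is at most $4I_\ell/h_\ell$. Now apply (9).

For (d), one round of a race costs at most $\Delta$ plus twice the smaller of the two deficits. By Lemma 11(a), $\Delta$ times the expected number of rounds is at most $H_i+1$. The smaller deficit is zero when the challenger is good, and it never exceeds $D_{\ell-1}+\Lambda_\ell$. By (a), the expected cost of the race is therefore at most
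$$H_i+1+2s_i\,\frac{b_\ell}L\Big(D_{\ell-1}+\frac1{h_\ell}\Big).$$
Sum over $i$ using (8). ∎

*Proof of Theorem 6.* (a) Block $1$ costs at most $Ch_1^2=CT^{\alpha_q}$. For $\ell\ge2$, inequality (6) gives $b_\ell\le g_{\ell-1}$. Lemma 7 or Lemma 8(c) then gives $(b_\ell/L)\,\mathbb E[D_{\ell-1}]\le C/h_{\ell-1}$. By Lemma 8(d) and (7), the expected cost of block $\ell$ is at most
$$Ch_\ell(1+\ln h_\ell)^2+CT^{\alpha_q}\le C_qT^{\alpha_q},$$
because $h_\ell\le T^{1-\alpha_q}$ and $\alpha_q>1/2$.

The final phase costs $T\,\mathbb E[D_q]$. By (7), it suffices to show $\mathbb E[D_q]\le C_\rho/h_q$. For $q=1$ this follows from Lemma 7, since $g_1\ge\rho L$. For $q\ge2$, Lemma 7, Lemma 8(b) and (6) give
$$\mathbb P(D_{q-1}>0)\le C\,\frac{b_1+\dots+b_{q-1}}L\le C\,\frac{g_q}L .$$
Together with Lemma 8(c), this yields $\mathbb E[D_q\mathbf 1_{\{D_{q-1}>0\}}]\le C/h_q$. (When $g_q=0$, the event has probability zero.) On the event $D_{q-1}=0$ we have $D_q\le\Lambda_q$, and $\mathbb E[\Lambda_q]\le1/h_q$. This proves (a).

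(b) We apply Lemma 3, whose proof does not require $T\ge n$, with $r=q$ and
$$u_\ell=\Big\lfloor\frac{\ell(d+1)}{q+1}\Big\rfloor,\qquad t_\ell=T^{\alpha_q(2-2^{1-\ell})}.$$
We have $t_{q+1}=T$, and $t_{\ell+1}\ge2t_\ell$ for $T\ge T_0(\rho)$.

By the choice of $q$, the number $\eta=1-\rho-1/(q+1)$ is positive. So is $2/(q+1)-(1-\rho)$: for $q=1$ it equals $\rho$, and for $q\ge2$ we have $1-\rho\le1/q<2/(q+1)$. As $n\to\infty$, $j/n\to1-\rho$ and $u_\ell/n\to\ell/(q+1)$. For large $n$, it follows that $1\le u_1\le j$, and that $w=u_{\ell+1}-j$ satisfies $w\ge1$ and $u_\ell-w\ge\eta n/2$ for every $\ell\in[q]$. The hypotheses of Lemma 3 hold, and
$$\varphi_\ell=\prod_{i=1}^m\frac{u_\ell-w+i}{u_\ell+i}\ge(\eta/2)^m,\qquad\psi_\ell\le m.$$
Since $t_1=t_{\ell+1}/\sqrt{t_\ell}=T^{\alpha_q}$, we obtain $R\ge c_{\rho,m}T^{\alpha_q}$. ∎

## 5 All Ranks at Once

The pace of Algorithm 1 was tuned to $k$. We now show that such tuning is unavoidable and determine the exact trade-off between ranks.

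**Definition 2.** Fix $2\le m<n$. A vector $(\theta_1,\dots,\theta_d)\in[1/2,1]^d$ is *achievable* if there are algorithms, one for each horizon $T$, whose worst-case expected rank-$k$ regret is at most $T^{\theta_k+o(1)}$ for every $k\in[d]$.

**Theorem 9.** *The vector $(\theta_1,\dots,\theta_d)$ is achievable if and only if there are reals $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{d+1}=1$ such that*
$$\sigma_v-\tfrac12\sigma_{v-j}\le\theta_{d+1-j}\qquad\text{for all }j\in[d]\text{ and }j\le v\le d+1.\tag{11}$$

*Proof.* Given such reals, run Algorithm 1 with $s_v=\lceil T^{\sigma_v}\rceil$. Once its input is fixed, the algorithm does not depend on $k$. So (5) holds for all $k\in[d]$ at once, and (11) bounds it by $C_nT^{\theta_k}$.

Conversely, suppose the vector is achievable. Under $\mathbb P_0$, the random vector $(\lfloor\log(1+\tau_u)\rfloor)_{u\in[d]}$ takes some value $(e_u)$ with probability at least $(2+\log T)^{-d}=T^{-o(1)}$. Pass to a sequence of horizons along which each $e_u/\log T$ converges, and call the limit $\sigma_u$. These limits are non-decreasing and lie in $[0,1]$.

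Fix $j$ and put $k=d+1-j$. Lemma 2(a) gives $\sigma_j\le\theta_k$, which is (11) for $v=j$. Now let $v>j$ and $u=v-j$. If $\sigma_v=\sigma_u$, then (11) holds because $\theta_k\ge1/2$. Otherwise take $t=2^{e_u+1}$ and $t'=2^{e_v}-1$, or $t'=T$ when $v=d+1$. Then $2t\le t'$ for large $T$. Lemma 2(b), with $w=u$, gives rank-$k$ regret at least $T^{\sigma_v-\sigma_u/2-o(1)}$. This proves (11). ∎

The inequalities (11) include $\sigma_d\le\theta_1$ and $1-\sigma_k/2\le\theta_k$. Since $\sigma_k\le\sigma_d$, every achievable vector satisfies
$$\theta_1+2\theta_k\ge2\qquad(k\in[d]).$$
For $m=n-2$, Theorem 1 also gives $\theta_2\ge4/7$. The Pareto-optimal pairs $(\theta_1,\theta_2)$ then form the segment from $(2/3,2/3)$ to $(6/7,4/7)$. They are attained by $\sigma_1=\theta_2$ and $\sigma_2=\theta_1$.

## 6 Conclusion

We determined the single-pass regret exponent against the $k$-th best arm for every stream length and every arm-memory $m\ge2$. The jump from $\sqrt T$ to $T^{2/3}$ is special to $k=1$. For other ranks, a single pass can realize each of the exponents known from multi-pass streaming, and two stored arms suffice to realize them against quantiles.

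Our bounds are tight in the remaining parameters in two regimes: fixed rank with $m\ge n/2$, and fixed quantile with constant memory. We have not determined the coefficient of $T^{\alpha_q}$ when $k$ and $m$ grow together. The factor $\varphi$ in our lower bound can then be exponentially small. It would be interesting to know the shortest horizon at which each step of the staircase appears in that regime.

## A Random Order Arrival

**Corollary 10.** *For fixed $n$, $m\ge2$ and $k\le d$, the minimax rank-$k$ regret remains $\Theta(T^{\alpha_q})$, with $q=\lceil k/j\rceil$, when the arms arrive in uniformly random order.*

*Proof.* The upper bound of Theorem 1 holds for every order. Every instance in its lower bound consists of $k$ copies of one distribution and $n-k$ copies of another. A random permutation reproduces that instance with probability $1/\binom nk$, and the regret is non-negative under every other order. ∎

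## B Important Inequalities

**Lemma 11.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[-1,1]$ with mean $\Delta$, and let $W_t=Y_1+\dots+Y_t$. Let $H>0$ and $y\ge0$, and let $s$ be a positive integer.*

*(a) $\mathbb E[W_N]=\Delta\,\mathbb E[N]$ for every bounded stopping time $N$.*

*(b) If $\Delta\ge0$, then $\mathbb P(W_t\le-H\text{ for some }t)\le e^{-2\Delta H}$.*

*(c) $\mathbb P(W_s\le s(\Delta-y))\le e^{-sy^2/2}$.*

*(d) If $\Delta\ge0$, then $\mathbb P(W_t\le-H\text{ for some }t\le s)\le e^{-\Delta H-H^2/(2s)}$.*

*Proof.* Part (a) is Wald's identity, and part (c) is Hoeffding's inequality. By Hoeffding's lemma, $\exp(-\beta W_t-t\beta(\beta/2-\Delta))$ is a non-negative supermartingale for every $\beta\ge0$. Ville's maximal inequality with $\beta=2\Delta$ gives (b). For (d), take $\beta=2\Delta+H/s$. If $W_t\le-H$ for some $t\le s$, the supermartingale reaches at least $e^{\beta H/2}=e^{\Delta H+H^2/(2s)}$, and Ville's inequality applies again. ∎
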